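# An elementary proof of sharp local optimality for the Diaconis–Holmes–Neal sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gade and Overton showed that a constant reversal probability is a sharp local minimizer of the reduced spectral radius in a $\lfloor\frac{n+1}{2}\rfloor$-parameter family of Diaconis–Holmes–Neal samplers. Their proof uses nonsmooth analysis and assumes two conjectures, which they checked by computer for particular $n$. We give a short proof that needs neither. It covers every $n\ge 3$ and allows complex parameters.

*MSC:* 60J10; 15A18; 65K10

*Keywords:* Diaconis–Holmes–Neal sampler; Nonreversible Markov chains; Spectral radius; Sharp minimizer; Schur–Cohn inequality

## 1. Introduction

The transition probabilities of a Markov chain sampler can usually be tuned without changing its stationary distribution. A natural quantity to minimize is the reduced spectral radius $\rho^R$, the largest modulus of an eigenvalue other than 1, since it governs the long-run decay of the error. For reversible chains this is a convex problem [1]. For nonreversible chains $\rho^R$ need not be convex or even Lipschitz, and local optimality is already hard to recognize.

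A basic nonreversible example is the sampler of Diaconis, Holmes and Neal [5], which moves along a path with $n$ vertices and occasionally reverses direction. Gade and Overton [7] found the best constant reversal probability and asked whether anything is gained by letting it depend on the position. Related later work treats the spectra of second-order chains [6], nonuniform target distributions [8] and the onset of nonreversibility [10]. For the analogous question about the damped wave equation, Cox and Overton [4] had shown that critical constant damping is locally optimal along lines.

The chain is defined as follows. Fix $n\ge3$ and take the integers modulo $2n$ as states. Given $\mathbf x=[x_1,\dots,x_n]^T\in\mathbb C^n$, define $p_j$ for every state $j$ by

$$p_0=x_n,\qquad p_j=x_j\quad(1\le j\le n-1),\qquad p_{-1-j}=p_j. \tag{1.1}$$

The matrix $K(\mathbf x)$, displayed in [7, (3.1)], acts on $g\in\mathbb C^{2n}$ by

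$$(K(\mathbf x)g)(j)=(1-p_j)\,g(j+1)+p_j\,g(-j). \tag{1.2}$$

Let $\mathbf 1$ be the vector of ones, let $\rho$ be the spectral radius, and put

$$\Xi(X)=\Big(I-\frac1{2n}\mathbf 1\mathbf 1^T\Big)X,\qquad f=\rho\circ\Xi\circ K .$$

In an orthogonal basis beginning with $\mathbf 1$, the first column of $K(\mathbf x)$ is $[1,0,\dots,0]^T$, and $\Xi$ sets the first row to zero. So $\Xi$ replaces one copy of the eigenvalue 1 by 0 and keeps the other eigenvalues. Thus $f=\rho^R\circ K$ wherever the eigenvalue 1 is simple.

The main theorem of [7] concerns the subspace

$$\mathcal X=\{\mathbf x\in\mathbb C^n:\ x_j=x_{n-1-j}\ (1\le j\le n-2),\ \ x_{n-1}=x_n\}, \tag{1.3}$$

of dimension $m=\lfloor\frac{n+1}2\rfloor$, and the point

$$\mathbf x_0=[x_0,\dots,x_0]^T,\qquad x_0=\frac{\sin(\pi/n)}{1+\sin(\pi/n)}. \tag{1.4}$$

It says that if Conjectures 2 and 3 of that paper hold, then $\mathbf x_0$ is a *sharp* local minimizer of $f$ on $\mathcal X$. This means that for some $\delta>0$ we have $f(\mathbf x)-f(\mathbf x_0)\ge\delta\|\mathbf x-\mathbf x_0\|$ for all $\mathbf x\in\mathcal X$ near $\mathbf x_0$. The proof uses the subdifferential regularity of the spectral radius, a description of its subgradients, a nonsmooth chain rule and an explicit reduction to Jordan form. The conjectures are checked for particular $n$ by symbolic computation and linear programming. We know of no other proof.

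We obtain the same conclusion for all $m\ge2$ without assuming the conjectures. Our only tools are Fourier inversion, the inverse function theorem and the triangle inequality; references are given for attribution and no proof depends on them.

Section 2 rederives the block diagonal form at $\mathbf x_0$. In Section 3 we show that, to first order, a perturbation affects the $h$th block through a single number $\alpha_h$. The key observation is that $\alpha_h+\alpha_{n-h}$ does not depend on $h$, which lets the two blocks with double eigenvalues control all the others. In Section 4 we check that on $\mathcal X$ the numbers $\alpha_h$ determine the perturbation, and the theorem follows.

## 2. The one-parameter problem

The decomposition in this section is a real form of the one in [5], and the spectrum at $\mathbf x_0$ was described in [7]. For $0\le h\le n$, put $\theta_h=\pi h/n$, $c_h=\cos\theta_h$, $s_h=\sin\theta_h$ and

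$$u_h(j)=\cos\big((j-\tfrac12)\theta_h\big),\qquad v_h(j)=\sin\big((j-\tfrac12)\theta_h\big),\qquad V_h=\operatorname{span}\{u_h,v_h\}.$$

The vectors $u_h\pm iv_h$ are unimodular multiples of the characters of $\mathbb Z/2n\mathbb Z$. Hence $\mathbb C^{2n}$ is the orthogonal sum of $V_0,\dots,V_n$, and all blocks below refer to this decomposition. The spaces $V_0$ and $V_n$ are the lines spanned by $u_0=\mathbf 1$ and $v_n$. For $1\le h\le n-1$, the vectors $u_h,v_h$ are orthogonal and have squared norm $n$.

Denote the shifted vectors $j\mapsto u_h(j+1)$ and $j\mapsto v_h(j+1)$ by

$$u_h'=c_hu_h-s_hv_h,\qquad v_h'=s_hu_h+c_hv_h .$$

Since $u_h(-j)=u_h'(j)$ and $v_h(-j)=-v_h'(j)$, definition (1.2) gives, for every $\mathbf x$,

$$K(\mathbf x)u_h=u_h',\qquad (K(\mathbf x)v_h)(j)=(1-2p_j)\,v_h'(j). \tag{2.1}$$

If $1-2p_j$ is a constant $a$, then $K(\mathbf x)$ preserves each $V_h$. It acts as $1$ on $V_0$, as $-a$ on $V_n$, and on the remaining spaces by

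$$D_h(a)=\begin{bmatrix}c_h&as_h\\-s_h&ac_h\end{bmatrix},\qquad \det(\lambda I-D_h(a))=\lambda^2-c_h(1+a)\lambda+a. \tag{2.2}$$

Let $\ell=c_1/(1+s_1)$. Then

$$0<\ell<1,\qquad \ell^2=\frac{1-s_1}{1+s_1}=1-2x_0,\qquad c_1(1+\ell^2)=2\ell. \tag{2.3}$$

**Lemma 1.** *The matrix $\Xi(K(\mathbf x_0))$ is block diagonal, no two of its blocks share an eigenvalue, and $f(\mathbf x_0)=\ell$.*

**Proof.** The blocks are $0,\ D_1(\ell^2),\dots,D_{n-1}(\ell^2),\ -\ell^2$. By (2.3), the characteristic polynomial of $D_h(\ell^2)$ is $\lambda^2-2\ell(c_h/c_1)\lambda+\ell^2$. Since $|c_h|\le c_1$, both roots have modulus $\ell$ and real part $\ell c_h/c_1$. These real parts differ for different $h$, and the two remaining eigenvalues are distinct and have modulus less than $\ell$. □

In particular, $f<1$ near $\mathbf x_0$ by continuity, so $f=\rho^R\circ K$ there.

## 3. The $n$-parameter problem

Now let $\mathbf x$ range over a small neighborhood of $\mathbf x_0$ in $\mathbb C^n$, and write

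$$\epsilon=\|\mathbf x-\mathbf x_0\|,\qquad M=\Xi(K(\mathbf x)).$$

The neighborhood and all constants in $O(\cdot)$ depend only on $n$. Estimates for polynomials are meant coefficientwise.

### 3.1. Computation of the diagonal blocks

Put $z_j=2(x_0-p_j)$, so that $1-2p_j=\ell^2+z_j$ and $z_{-1-j}=z_j$. Define

$$\alpha_h=\frac1n\sum_{j=0}^{2n-1}z_j\sin^2\big((j+\tfrac12)\theta_h\big),\qquad 1\le h\le n-1. \tag{3.1}$$

Each $\alpha_h$ is linear in $\mathbf x-\mathbf x_0$, so $\alpha_h=O(\epsilon)$. Replacing $h$ by $n-h$ turns $\sin^2$ into $\cos^2$. Therefore

$$\alpha_h+\alpha_{n-h}=\frac1n\sum_{j=0}^{2n-1}z_j=\alpha_1+\alpha_{n-1}. \tag{3.2}$$

**Lemma 2.** *For $1\le h\le n-1$, the diagonal block of $M$ on $V_h$ is $D_h(\ell^2+\alpha_h)$.*

**Proof.** The map $\Xi$ does not affect this block. We project the vectors in (2.1) onto $V_h$, using its orthogonal basis $u_h',v_h'$. The first vector is $u_h'$. In the second, the coefficient of $u_h'$ is

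$$\frac1n\sum_j(\ell^2+z_j)\,v_h'(j)\,u_h'(j)=0,$$

because $j\mapsto-1-j$ changes the sign of the summand. The coefficient of $v_h'$ is $\frac1n\sum_j(\ell^2+z_j)v_h'(j)^2=\ell^2+\alpha_h$. □

### 3.2. Reduction to quadratic polynomials

The off-diagonal blocks matter only to second order. This is a familiar principle of perturbation theory [9]. We derive it from the classical fact that coprime factors depend smoothly on their product, which is also used in [2].

**Lemma 3.** *For each $1\le h\le n-1$, the matrix $M$ has two eigenvalues, possibly equal, whose sum $t_h$ and product $d_h$ satisfy*

$$t_h=c_h(1+\ell^2+\alpha_h)+O(\epsilon^2),\qquad d_h=\ell^2+\alpha_h+O(\epsilon^2). \tag{3.3}$$

**Proof.** Let $q_0,\dots,q_n$ be the characteristic polynomials of the diagonal blocks of $M$, and let $q_0^0,\dots,q_n^0$ be these polynomials at $\mathbf x_0$. By Lemma 1, the $q_h^0$ are pairwise coprime, and the entries of $M$ outside the diagonal blocks are $O(\epsilon)$. A permutation that sends an index out of a block must send another index into it. So a term in the expansion of $\det(\lambda I-M)$ that contains one such entry contains at least two, and

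$$\det(\lambda I-M)=q_0q_1\cdots q_n+O(\epsilon^2). \tag{3.4}$$

Consider the map sending a tuple of monic polynomials of degrees $1,2,\dots,2,1$ to its product. Its derivative at $(q_0^0,\dots,q_n^0)$ is

$$(g_0,\dots,g_n)\mapsto\sum_h g_h\prod_{k\ne h}q_k^0,\qquad \deg g_h<\deg q_h^0 .$$

If this sum vanishes, coprimality shows that $q_h^0$ divides $g_h$, so $g_h=0$ for all $h$. The derivative is thus an injective linear map between spaces of dimension $2n$. By the inverse function theorem, the product map has a Lipschitz local inverse.

Applying this inverse to $\det(\lambda I-M)$ and to $q_0\cdots q_n$, we see from (3.4) that $\det(\lambda I-M)$ is a product of monic factors $q_h+O(\epsilon^2)$. By Lemma 2 and (2.2), the roots of the $h$th factor satisfy (3.3). □

### 3.3. Application of the Schur–Cohn inequality

The first inequality below is a form of the Schur–Cohn condition for a quadratic [3]. The second will be used at the double eigenvalues $\pm\ell$.

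**Lemma 4.** *Let $\lambda,\mu\in\mathbb C$ have modulus at most $r$, and put $t=\lambda+\mu$ and $d=\lambda\mu$. Then*

$$|r^2t-d\bar t\,|\le 2r\,(r^2-|d|)\qquad\text{and}\qquad r|t|\le r^2+|d|.$$

**Proof.** We have $r^2t-d\bar t=\lambda(r^2-|\mu|^2)+\mu(r^2-|\lambda|^2)$. Its modulus is at most

$$|\lambda|(r^2-|\mu|^2)+|\mu|(r^2-|\lambda|^2)=(|\lambda|+|\mu|)(r^2-|d|),$$

which gives the first inequality. The second follows from $(r-|\lambda|)(r-|\mu|)\ge0$. □

**Proposition 1.** *Let $\eta=\max\{f(\mathbf x)-\ell,\,0\}+\epsilon^2$. Then $\alpha_h=O(\eta)$ for $1\le h\le n-1$.*

**Proof.** Apply Lemma 4 to the eigenvalues in Lemma 3, with $r=\max\{f(\mathbf x),\ell\}$. All quantities are bounded and $0\le r-\ell\le\eta$, so we may replace $r$ by $\ell$ at the cost of $O(\eta)$. From (3.3),

$$|d_h|=\ell^2+\operatorname{Re}\alpha_h+O(\epsilon^2),\qquad \ell^2t_h-d_h\bar t_h=-c_h(\alpha_h+\ell^2\bar\alpha_h)+O(\epsilon^2).$$

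Since $|\alpha_h+\ell^2\bar\alpha_h|\ge(1-\ell^2)|\alpha_h|$, the first inequality of Lemma 4 gives

$$(1-\ell^2)\,|c_h|\,|\alpha_h|\le-2\ell\operatorname{Re}\alpha_h+O(\eta),\qquad 1\le h\le n-1. \tag{3.5}$$

For $h=1$ and $h=n-1$ we have $|c_h|=c_1$, so (2.3) and (3.3) give $|t_h|=2\ell+c_1\operatorname{Re}\alpha_h+O(\epsilon^2)$. The second inequality of Lemma 4 then reads

$$2\ell^2+\ell c_1\operatorname{Re}\alpha_h\le2\ell^2+\operatorname{Re}\alpha_h+O(\eta).$$

As $\ell c_1<1$, it follows that

$$-\operatorname{Re}\alpha_1\le O(\eta),\qquad-\operatorname{Re}\alpha_{n-1}\le O(\eta). \tag{3.6}$$

Now add (3.5) for $h$ and for $n-h$, and use (3.2) and (3.6):

$$(1-\ell^2)\,|c_h|\,\big(|\alpha_h|+|\alpha_{n-h}|\big)\le-2\ell\operatorname{Re}(\alpha_1+\alpha_{n-1})+O(\eta)\le O(\eta).$$

This proves the claim whenever $c_h\ne0$, which includes $h=1$ and $h=n-1$ because $n\ge3$. The only other case is $h=n/2$, and then (3.2) gives $2\alpha_{n/2}=\alpha_1+\alpha_{n-1}=O(\eta)$. □

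**Remark.** If $f(\mathbf x)\le\ell$, Proposition 1 gives $f(\mathbf x)^2\ge|d_1|=\ell^2+O(\epsilon^2)$. Hence $f(\mathbf x)\ge f(\mathbf x_0)-O(\epsilon^2)$ on a full neighborhood of $\mathbf x_0$ in $\mathbb C^n$. This proves, for all $n\ge3$, the necessary condition $\mathbf 0\in\partial f(\mathbf x_0)$ that was checked numerically in [7, Section 3.3]. We make no claim about local minimality in all $n$ parameters.

## 4. The $\lfloor\frac{n+1}2\rfloor$-parameter problem

It remains to recover the perturbation from the numbers $\alpha_h$. This is the only step that uses the restriction to $\mathcal X$.

**Lemma 5.** *The linear map $\mathbf x-\mathbf x_0\mapsto(\alpha_1,\dots,\alpha_{n-1})$ is injective on $\mathcal X$.*

**Proof.** Let $\mathbf x\in\mathcal X$. By (1.3) and (1.1), $p_j=p_{n-1-j}=p_{j+n}$ for $0\le j\le n-1$, so $z$ has period $n$. For $1\le h\le n-1$, the symmetry $z_{-1-j}=z_j$ cancels the sine terms in the first sum below, and

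$$\frac1n\sum_{j=0}^{2n-1}z_j\,e^{i(2j+1)\theta_h}=\frac1n\sum_{j=0}^{2n-1}z_j\cos\big((2j+1)\theta_h\big)=\alpha_{n-h}-\alpha_h .$$

Suppose that every $\alpha_h$ vanishes. Then $\sum_{j=0}^{n-1}z_je^{2\pi ijh/n}=0$ for $1\le h\le n-1$, and also for $h=0$ by (3.2). Fourier inversion gives $z=0$, that is, $\mathbf x=\mathbf x_0$. □

By Lemma 5, $\epsilon=O(\max_h|\alpha_h|)$ on $\mathcal X$. Proposition 1 therefore provides a constant $C>0$ such that

$$\epsilon\le C\max\{f(\mathbf x)-\ell,\,0\}+C\epsilon^2$$

for all $\mathbf x\in\mathcal X$ near $\mathbf x_0$. If $0<\epsilon\le1/(2C)$, the maximum is at least $\epsilon/(2C)>0$. Since $\ell=f(\mathbf x_0)$, we obtain

$$f(\mathbf x)-f(\mathbf x_0)\ge\frac1{2C}\,\|\mathbf x-\mathbf x_0\|. \tag{4.1}$$

To put this in the notation of [7], use $y=[x_1,\dots,x_{m-1},x_n]^T\in\mathbb C^m$ as coordinates on $\mathcal X$. Write $K^{(m)}(y)=K(\mathbf x)$ and $x_0^{(m)}=[x_0,\dots,x_0]^T\in\mathbb C^m$. Then $\|\mathbf x-\mathbf x_0\|\ge\|y-x_0^{(m)}\|$, and $n\ge3$ is equivalent to $m\ge2$. So (4.1) proves [7, Theorem 1] with its two conjectural hypotheses removed.

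**Theorem 1.** *For every $n$ with $m=\lfloor\frac{n+1}2\rfloor\ge2$, the point $x_0^{(m)}$ is a sharp local minimizer over $\mathbb C^m$ of $\rho\circ\Xi\circ K^{(m)}$, and therefore also of $\rho^R\circ K^{(m)}$.*

As an illustration, take $n=4$ and $m=2$, the case worked out in [7]. Here $x_0=\ell=\sqrt2-1$. With $w_k=x_0-y_k$, formula (3.1) gives

$$\alpha_1=w_1+w_2+\frac{w_1-w_2}{\sqrt2},\qquad \alpha_2=w_1+w_2,\qquad \alpha_3=w_1+w_2-\frac{w_1-w_2}{\sqrt2}.$$

Up to errors $O(\eta)$, inequality (3.6) says that $\alpha_1$ and $\alpha_3$ have nonnegative real parts, and (3.5) then forces both to vanish. Hence $w_1$ and $w_2$ are $O(\eta)$, which is the estimate that led to (4.1).
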